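\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title[Sparse similarities of the $2$-core]{Can a sparse orthogonal matrix make the $2$-core of a random graph cospectral?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{cospectral graph, $2$-core, switching method, rational orthogonal matrix, level}
\subjclass[2020]{05C50, 05C80, 15B52, 60B20}

\begin{document}
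\begin{abstract}
Van de Berg and Van Werde conjectured that the $2$-core of the giant component of an Erd\H{o}s--R\'enyi graph is typically determined by its spectrum.
We prove a polynomial lower bound on the complexity of any counterexample.
For every $\eps>0$ there is $c>0$ such that, if the average degree lies between $1+\eps$ and $n/2$, then with high probability no orthogonal matrix with at most $n^c$ nonzero entries in each row and column turns the $2$-core into a non-isomorphic graph.
The matrix may have arbitrary real entries and may act on all vertices at once.
In particular, in this range the $2$-core typically has no cospectral mate through a rational matrix of level at most $n^{c/2}$.

Earlier results ruled out switchings of bounded size, or required the average degree to be at least logarithmic.
Most of the paper concerns small average degree, where a union bound over matrices is unavailable.
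We use unique shortest paths between the supports of sparse vectors instead.
\end{abstract}
\maketitle

\section{Introduction}
How often do the adjacency eigenvalues identify a graph?
A non-isomorphic graph with the same eigenvalues is called a \emph{cospectral mate}, and the answer depends on the class of graphs considered.
Schwenk \cite{schwenk} proved that a typical tree has a mate, whereas \emph{Haemers' conjecture} predicts that a uniformly random graph has none \cite{vandam}.
Xiang \cite{xiang} recently proved the variant of that conjecture in which the spectrum of the complement is also given.

Van de Berg and Van Werde \cite{source} took up the question for the random graph $G(n,p)$ with $p=\lambda/n$.
They showed that pendant trees give the giant component $C_{\textnormal{giant}}$ a mate when $\lambda$ is small.
They also conjectured that this is cured by passing to the \emph{$2$-core}, the largest subgraph of minimum degree at least two: if $1+\eps\le\lambda\le n/2$, then
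\[
K:=\operatorname{Core}_2(C_{\textnormal{giant}})
\]
should be determined by its spectrum with probability tending to one \cite[Conjecture 1.3]{source}.

Write $V$ for the vertex set of $K$ and $A$ for its adjacency matrix.
Any mate has adjacency matrix $Q^\T AQ$ for an orthogonal $Q$, and the theoretical evidence in \cite{source} excludes two kinds of $Q$.
First, $Q$ cannot be a \emph{switching} of fixed size $m$, meaning a matrix $Q_0\oplus I$ with $Q_0$ of order $m$, provided that $\lambda=o(n^{1/(2m+2)})$ \cite[Theorem 1.7]{source}.
Second, by an argument of Wang and Zhao \cite{wangzhao}, it cannot be a rational matrix with a fixed common denominator if $\lambda\geq C\ln(n)$ for a large constant $C$ \cite[Theorem 1.8]{source}.
For bounded $\lambda$, this leaves open even the matrices with entries in $\frac12\bbZ$ that act on many vertices.

The present paper treats both kinds of matrices together, on the whole range of the conjecture, and replaces the fixed parameters by a power of $n$.

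\subsection{Sparse matrices do not produce cospectral mates}
\begin{definition}
A matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries.
\end{definition}

\begin{example}[Simultaneous switchings]
A switching of size $m$ is $m$-sparse.
So is a block diagonal matrix with any number of blocks of order at most $m$.
This covers Godsil--McKay switching \cite{gm} with arbitrarily many cells of size at most $m$.
It also covers Sunada's construction \cite{sunada} of two cospectral $m$-fold covers of a common graph.
\end{example}

\begin{example}[Rational matrices]\label{ex:rational}
The \emph{level} of a rational matrix is the least common denominator of its entries.
Its \emph{height} is the largest denominator of an entry, which is at most the level.
The nonzero entries of a matrix of height $h$ have absolute value at least $1/h$.
An orthogonal matrix of height $h$ is therefore $h^2$-sparse.
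\end{example}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there exists $c>0$ such that the following holds with probability tending to one if $1+\eps\leq\lambda\leq n/2$.
Whenever $Q$ is an $n^c$-sparse real orthogonal matrix and $Q^\T AQ$ is the adjacency matrix of a graph, that graph is isomorphic to $K$.
\end{theorem}

Example \ref{ex:rational} gives the following consequence.
We know of no earlier result that excludes even one level greater than one for bounded $\lambda$.

\begin{corollary}\label{cor:level}
Let $\eps$, $c$ and $\lambda$ be as in Theorem \ref{thm:main}.
With probability tending to one, $K$ has no cospectral mate through a rational orthogonal matrix whose level, or even whose height, is at most $n^{c/2}$.
\end{corollary}

\subsection{Why must a sparse similarity be local?}
Theorem \ref{thm:main} comes from a structural statement that only asks for $Q^\T AQ$ to be integral.
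As in \cite{source}, the \emph{neighborhood graph} $K_X$ of a set $X\subseteq V$ consists of the edges of $K$ that meet $X$, together with their endpoints.
Note that an integral row of an orthogonal matrix is a standard basis vector up to sign.

\begin{theorem}\label{thm:local}
For every $\eps>0$ there exists $c>0$ with the following property.
If $1+\eps\leq\lambda\leq n/2$, then there is a random set $Y\subseteq V$, with $\#Y$ bounded in probability, such that the following holds with probability tending to one.
Let $Q$ be any $n^c$-sparse real orthogonal matrix for which $Q^\T AQ$ is integral, and let $X$ be its set of non-integral rows.
Then $X\subseteq Y$, and $K_X$ is a (possibly empty) disjoint union of cycles.
\end{theorem}

Cycles can indeed carry non-integral rows.
Suppose that every second vertex of an $8$-cycle has degree two in $K$, and let $z$ take the values $1,-1,1,-1$ on these four vertices and zero elsewhere.
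Then $Az=0$, so the level two matrix $I-\frac12zz^\T$ commutes with $A$.
Kernel vectors of this type play a central role in the work of Glasgow, Kwan, Sah, and Sawhney on the rank of the $2$-core \cite{gkss}.

The proof starts from a simple observation.
If $q,q'$ are columns of $Q$, then $q^\T A^kq'$ is an integer for every $k\ge0$.
Suppose that their supports are joined by a \emph{unique} shortest path, of length $k$ and with ends $v,v'$.
Then $q^\T A^kq'=q(v)q'(v')$, which forces both entries to be $\pm1$.
We show that such a path is present in every large family of small disjoint sets, provided that each set has many unique shortest paths leading away from it.
A union bound over all families is affordable because the number of constraints is quadratic in the size of the family.

The supports of the columns need not satisfy this proviso.
For instance, a support could lie along a cycle in such a way that each vertex of degree at least three is midway between two of its points.
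We therefore replace a column $q$ by a suitable vector $A^kq$.
The entries of this vector are no longer bounded by one, and we make up for that by using valuations and complex embeddings of the field generated by $Q$.

\subsection{Related work and open questions}
For fixed $p$, Zhao \cite{zhao} extended the result of \cite{wangzhao} to height $o((n/\ln(n))^{1/10})$.
Both papers take a union bound over rational matrices.
Specifying a non-integral column costs a power of $n$, so this method needs $\lambda$ to be at least of order $\ln(n)$.
We use it for large $\lambda$ in Proposition \ref{prop:dense}, which allows real entries and contains Zhao's theorem for $p\leq 1/2$.
The theorem of Xiang \cite{xiang} needs no sparsity, but concerns $p=1/2$ and matrices that fix the all-ones vector.

Several other ingredients have precedents.
Reducing the columns of $Q$ to a self-orthogonal invariant subspace modulo a prime comes from the arithmetic method of Wang and Xu \cite{wangxu}; see also \cite[Section 2.1]{xiang}.
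Norms of algebraic integers are applied to orthogonal matrices in \cite[Lemma 4.1]{vanwerde}.
Growing two neighborhoods until they meet is standard in the study of distances in random graphs; see, e.g., \cite{rw}.
The last step, from Theorem \ref{thm:local} to Theorem \ref{thm:main}, is \cite[Lemma 3.10]{source}, of which we include a short proof.

The conjecture of Van de Berg and Van Werde is the statement of Theorem \ref{thm:main} with $c=1$, and it remains open.
Our exponent is small and depends on $\eps$.
Can one take an absolute constant?
It would also be interesting to treat sparse invertible matrices $P$ with $AP=PA_H$ that are not orthogonal.

\subsection{Outline}
Section \ref{sec:dense} deals with large average degree.
For small average degree, Section \ref{sec:prelim} collects properties of the random graph, Section \ref{sec:spread} studies the supports of the vectors $A^ku$, and Section \ref{sec:paths} finds the unique shortest paths.
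The theorems are proved in Section \ref{sec:proofs}.

\section{Large average degree allows a union bound}\label{sec:dense}
There are infinitely many sparse real orthogonal matrices, but they define only finitely many events.
We count these with a theorem of R\'onyai, Babai, and Ganapathy \cite[Theorem 1.1]{rbg}.
Given $M$ polynomials of degree at most $d$ in $N$ real variables, it states that at most $\binom{dM+N}{N}$ subsets occur as the set of those polynomials that vanish at a point.
These subsets are called \emph{zero patterns}.

\begin{proposition}\label{prop:dense}
Let $s=s(n)\geq 1$ and suppose that $\lambda\le n/2$ and $s^5+s^3\ln(n)=o(\lambda)$.
With probability tending to one, every $s$-sparse real orthogonal $Q$ with $Q^\T AQ$ integral is a signed permutation matrix.
\end{proposition}
\begin{proof}
Since $\lambda/\ln(n)\to\infty$, the graph $K$ is the whole of $G(n,p)$ with high probability.
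We may thus take $A$ to be the adjacency matrix of $G(n,p)$.

Fix $Q$ with a set $X$ of $m\ge1$ non-integral rows.
Choose vertices $v_1,\ldots,v_b$ and columns $q_1,\ldots,q_b$ as follows, for as long as possible.
Take $v_i$ outside the supports of $q_1,\ldots,q_{i-1}$, from $X$ if possible, and take $q_i$ with $q_i(v_i)\neq0$.
Then $b\geq n/s$, and $v_1,\ldots,v_a\in X$ for some $a\geq m/s$.

Reveal all pairs of vertices other than the $v_iv_j$, and then reveal the pairs $v_iv_j$ with $i<j$ in lexicographic order.
As $q_i(v_k)=0$ for $k>i$, the number $q_i^\T Aq_j$ is determined once $v_iv_j$ is revealed, and $A_{v_iv_j}$ appears in it with coefficient $q_i(v_i)q_j(v_j)$.
For $i\leq a$ this coefficient is not an integer, so at most one value of $A_{v_iv_j}$ makes $q_i^\T Aq_j$ an integer.
There are at least $ab/4$ such pairs.
Hence
\begin{equation}\label{eq:fixedQ}
\mathbb{P}(Q^\T AQ\text{ is integral})\leq(1-p)^{ab/4}\leq\exp\bigl(-m\lambda/(4s^2)\bigr).
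\end{equation}

Integrality is unaffected by permuting or negating columns.
We may therefore assume that the integral columns are the basis vectors $e_v$ with $v\notin X$.
The supports of the other $m$ columns can be chosen in at most $n^{ms}$ ways.
Fix them, and regard the at most $ms$ entries on these supports as variables.
Consider the polynomials $q^\T Uq'-z$, where $q,q'$ are columns, $U$ is a zero-one matrix indexed by their supports, and $z$ is an integer with $|z|\leq s$.
There are at most $n^22^{s^2}(2s+1)$ of them, each of degree at most two.
Since $|q^\T Uq'|\leq s$ for unit vectors, their zero pattern determines the event in \eqref{eq:fixedQ}.
For given $m$ there are thus $\exp(O(ms(s^2+\ln(n))))=\exp(o(m\lambda/s^2))$ such events.
Summing \eqref{eq:fixedQ} over these events and over $m\geq1$ gives $o(1)$.
\end{proof}

\section{Preliminaries for small average degree}\label{sec:prelim}
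Throughout Sections \ref{sec:prelim}--\ref{sec:paths} we assume that
\[
1+\eps\leq\lambda\leq n^\delta.
\]
The constant $\delta>0$ is chosen last: each statement holds once $\delta$ is small enough in terms of $\eps$ and the exponents that it mentions.
Implicit constants depend only on $\eps$, and $n$ is assumed large.

Write $G$ for the random graph $G(n,p)$.
Distances are measured in $G$, and $N_j(S)$ is the set of vertices at distance at most $j$ from $S$.
The degree $\deg(x)$ is always taken in $K$.
Note that a path of $G$ between two vertices of $K$ lies in $K$.
For $a>0$ we set
\[
r_a:=\lfloor a\ln(n)/\ln(\lambda)\rfloor\qquad\text{and}\qquad r:=r_{1/10}.
\]
Thus $n^{a-\delta}\leq\lambda^{r_a}\leq n^a$, and $r=O(\ln(n))$.

\begin{lemma}\label{lem:growth}
The following hold with high probability.
\begin{enumerate}
\item For all vertices $v$ and all $j\leq r_{1/3}$ we have $\#N_j(v)\leq\lambda^j\ln(n)^5$.
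\item Let $v\neq y$ and $j\le j'\leq r$. If the sphere of radius $j$ around $y$ in $G-v$ has at least $\ln(n)^4$ vertices, then the sphere of radius $j'$ has at least $\lambda^{j'-j}$ vertices.
\item For all but $n^{1/3}$ vertices $v$, the set $N_r(v)$ induces a tree.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a breadth-first search in which the current generation has $g$ vertices and $n'$ vertices are unexplored.
The size of the next generation is binomial with parameters $n'$ and $1-(1-p)^g$.
By Chernoff's bound, except with probability $\exp(-\Omega(\ln(n)^2))$, it is at most $(1+1/\ln(n))\lambda\max\{g,\ln(n)^4\}$.
With the same error, it is at least $(1-1/\ln(n))\lambda g\geq g$ if $g\geq\ln(n)^4$ and $n'\geq n-\sqrt n$.
Only $O(\ln(n))$ generations matter, so the factors $1\pm1/\ln(n)$ accumulate to a constant.
A union bound gives (1) and (2).

If $N_r(v)$ does not induce a tree, then it contains a cycle of length at most $2r+1$.
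The expected number of vertices on such cycles is at most $\sum_{k\leq2r+1}\lambda^k=O(n^{1/5+\delta})$.
Markov's inequality and (1) now give (3).
\end{proof}

An \emph{ear} of a vertex set is a path of length between $2$ and $2r$ whose ends lie in the set and whose other vertices do not.
The two ends may coincide, in which case the ear is a cycle.

\begin{lemma}\label{lem:closure}
With high probability, every set $S$ of at most $n^{1/10}$ vertices is contained in a set $\overline S$ without ears that satisfies $\#\overline S\leq5r\#S$.
\end{lemma}
\begin{proof}
Let $m=\#S$, and repeatedly add the vertices of an ear to the set.
It suffices to show that this cannot be done $2m$ times.
During these steps the set has at most $5rm$ vertices, and each ear uses only new edges.
The expected number of sets of size $m$ together with $2m$ successive ears is therefore at most
\[
n^m\Bigl((5rm)^2\sum_{k\leq2r}\lambda^k/n\Bigr)^{2m}\leq\bigl(n\cdot n^{-6/5+o(1)}\bigr)^m.
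\]
The sum over $m\geq1$ tends to zero.
\end{proof}

We also need to know how unlikely it is that prescribed vertices have small degree in $K$.
Let $\rho=\rho(\lambda)\in(0,1)$ solve $1-\rho=\exp(-\lambda\rho)$.
Then
\[
\lambda^2\exp(-\lambda\rho)=\Bigl(\frac{\lambda\rho/2}{\sinh(\lambda\rho/2)}\Bigr)^2<1,
\]
and $\lambda^4\exp(-3\lambda\rho/4)\to0$ as $\lambda\to\infty$.
By compactness there are $\theta\in(0,1/4]$ and $\kappa<1$, depending only on $\eps$, such that $\xi:=\exp(-(1-\theta)\lambda\rho)$ satisfies
\begin{equation}\label{eq:subcritical}
\lambda^2\xi\leq\kappa\qquad\text{and}\qquad\lambda^4\xi=O(1).
\end{equation}

\begin{lemma}\label{lem:degrees}
There is an event $\mathcal G$ of probability tending to one with the following property.
Fix a graph $F$ on at most $n/\ln(n)$ of the $n$ vertices.
Then there are independent binomial variables $\beta_x$, $x\in V(F)$, with parameters $\lceil(1-\theta)\rho n\rceil$ and $p$, jointly independent of the event $F\subseteq G$, such that
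\[
\deg(x)\geq\deg_F(x)+\beta_x\quad\text{for all }x\in V(F)\qquad\text{on the event }\mathcal G\cap\{F\subseteq K\}.
\]
In particular, $\mathbb{P}(\beta_x=0)\leq\xi$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the event that, for every set $S$ of at most $n/\ln(n)$ vertices, $G-S$ has a component that contains a cycle and has at least $(1-\theta)\rho n$ vertices.

To see that $\mathcal G$ is likely, we may pass to a subsequence on which $\lambda$ converges or tends to infinity.
In the first case we use the stability theorem of Bollob\'as, Janson, and Riordan \cite[Theorem 3.9]{bjr}.
It gives $\alpha>0$ such that, with high probability, the largest component has $(1\pm\theta/2)\rho n$ vertices after the deletion of any set of at most $\alpha n$ vertices.
Such a component lies in the unique giant of $G$, and misses at most $\theta\rho n$ of its vertices.
It cannot be a tree: deleting one further vertex would then cut it into pieces of at most half its size, contrary to the same theorem.
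If $\lambda\to\infty$, apply this argument to a subgraph $G(n,\lambda_1/n)$, with a constant $\lambda_1$ so large that $(1-\theta/2)\rho(\lambda_1)\geq1-\theta$.

Now reveal $G-V(F)$ and select $\lceil(1-\theta)\rho n\rceil$ of its vertices, from a component as above if there is one.
Let $\beta_x$ count the edges from $x$ to the selected vertices.
On $\mathcal G\cap\{F\subseteq K\}$, each such edge starts a path from $x\in V$ to a cycle outside $F$, and hence belongs to $K$.
\end{proof}

\section{Vectors spread unless they live on a few cycles}\label{sec:spread}
As $A$ is integral, it acts on $\Gamma^V$ for every abelian group $\Gamma$.
We study how the support of $A^ku$ can stay small.
Call a vertex \emph{branching} if it has degree at least three in $K$.

\begin{definition}
A path $x_1,\ldots,x_m$ in $K$ is \emph{thin} if the indices of its branching vertices lie in a single residue class modulo some $d\geq2$.
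\end{definition}

Suppose that the vertices $x_1,\ldots,x_m$ have degree two in the graph $F$ of Lemma \ref{lem:degrees}.
If they form a thin path, then on $\mathcal G\cap\{F\subseteq K\}$ the indices $a$ with $\beta_{x_a}>0$ lie in one residue class.
We may take $d\leq\max\{m,2\}$, and each class misses at least $\lfloor m/2\rfloor$ indices.
This event for the $\beta_{x_a}$ therefore has probability at most
\begin{equation}\label{eq:thin}
(m+1)^2\xi^{\lfloor m/2\rfloor}.
\end{equation}

\begin{lemma}\label{lem:thin}
Let $x_1,\ldots,x_m$ be a path in $K$ with $m\geq3$, and let $u\in\Gamma^V$ satisfy $u(x_2)\neq0$.
Suppose that for $0\leq i\leq m$ the vector $A^iu$ vanishes at $x_1$ and $x_m$, at the branching vertices of the path, and at all neighbors of $x_2,\ldots,x_{m-1}$ off the path.
Then the path is thin.
\end{lemma}
\begin{proof}
Let $z=(u(x_2),\ldots,u(x_{m-1}))$, and let $P$ be the adjacency matrix of a path on $m-2$ vertices.
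By the assumptions, the restriction of $A^iu$ to $x_2,\ldots,x_{m-1}$ equals $P^iz$ for $i\leq m$.
Chords do not contribute, since $A^iu$ vanishes at their ends.

The entries of $z$ generate a nonzero finitely generated group, which has a quotient of prime order.
Passing to this quotient, we may assume that $z$ is a nonzero vector over a field.
By the Cayley--Hamilton theorem, the vectors $P^iz$ with $i\le m$ span a $P$-invariant space.
Over the algebraic closure this space contains an eigenvector $(w_2,\ldots,w_{m-1})$, say with eigenvalue $\mu$, which vanishes at the branching vertices.

Put $w_1=w_m=0$ and extend $w$ to all integers by $w_{a+1}=\mu w_a-w_{a-1}$.
Then $w_2\neq0$.
Moreover, $w_{1+a}=0$ exactly when the $a$th power of the invertible matrix $\bigl(\begin{smallmatrix}\mu&-1\\1&0\end{smallmatrix}\bigr)$ preserves the line through $(1,0)^\T$.
These $a$ form a subgroup of $\bbZ$ that contains $m-1$ but not $1$.
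The zeros of $w$ hence form a residue class modulo some $d\geq2$.
\end{proof}

\subsection{Invariant subgroups with small support}
The \emph{support} of a subgroup of $\Gamma^V$ is the union of the supports of its elements.

\begin{proposition}\label{prop:invariant}
Fix $\gamma\in(0,1)$.
There is a random set $Y\subseteq V$, with $\#Y$ bounded in probability, such that the following holds with high probability for all abelian groups $\Gamma$.
If $X$ is the support of an $A$-invariant subgroup $M\subseteq\Gamma^V$ and $\#X\leq n^{1-\gamma}$, then $X\subseteq Y$ and $K_X$ is a disjoint union of cycles.
\end{proposition}
\begin{proof}
Call a subgraph $F\subseteq K$ \emph{thin} if it has minimum degree at least two and every path in $F$ whose vertices all have degree two in $F$ is thin.

We claim that $K_X$ is thin.
Vertices of $X$ keep their degree in $K_X$.
If $y\notin X$ had exactly one neighbor $x\in X$, then any $u\in M$ with $u(x)\neq0$ would give $(Au)(y)\neq0$.
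So $K_X$ has minimum degree at least two.
Next consider a path in $K_X$ whose vertices have degree two in $K_X$.
We may assume that it has at least two branching vertices, and shorten it so that both ends are branching.
Its branching vertices lie outside $X$, and so do the neighbors off the path of its inner vertices.
Its first edge meets $X$, so its second vertex is in $X$.
Lemma \ref{lem:thin} now applies to any $u\in M$ that is nonzero at that vertex.
This proves the claim.

By Lemma \ref{lem:growth}(1), $K_X$ has at most $n^{1-\gamma/2}$ edges.
We count the connected thin subgraphs of at most this size on the event $\mathcal G$.
Suppose that such a graph has $k\geq1$ more edges than vertices.
It then has $1\le j\leq2k$ vertices of degree at least three, joined by $j+k$ possibly closed paths whose inner vertices have degree two.
By Lemma \ref{lem:degrees}, \eqref{eq:thin} and \eqref{eq:subcritical}, a path with given ends contributes a factor of at most
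\[
\sum_{m\geq0}n^mp^{m+1}(m+1)^2\xi^{\lfloor m/2\rfloor}\leq\frac{\lambda^2}{n}\sum_{m\geq0}(m+1)^2\kappa^{\lfloor m/2\rfloor}=:\frac\Lambda n
\]
to the expectation, where $\Lambda=O(\lambda^2)$.
The expected number of these graphs is thus at most
\[
\sum_{k\leq n^{1-\gamma/2}}\ \sum_{j\leq2k}\frac{n^j}{j!}\cdot\frac{(j^2\Lambda/n)^{j+k}}{(j+k)!}\leq\sum_{1\le k\leq n^{1-\gamma/2}}\bigl(O(\lambda^6k/n)\bigr)^k=o(1),
\]
where we used $j^j/j!\leq\exp(j)$ and $j^{j+k}/(j+k)!\leq\exp(j+k)$.
With high probability, every component of every such $K_X$ is therefore a cycle.

Let $Y$ be the set of vertices on thin cycles of length at most $n^{1-\gamma/2}$.
The same estimates give
\[
\mathbb{E}[\#Y\,\mathbf 1_{\mathcal G}]\leq\sum_{m\geq2}\lambda^{m+1}(m+1)^2\xi^{\lfloor m/2\rfloor}\leq\lambda^4\xi\sum_{m\geq2}(m+1)^2\kappa^{\lfloor m/2\rfloor-1}=O(1).\qedhere
\]
\end{proof}

\subsection{Spreading at an exponential rate}
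We next need a quantitative statement, at the price of a larger exceptional set.

\begin{proposition}\label{prop:spread}
There is a constant $C=C(\eps)\geq1$ such that the following holds with high probability for every fixed $0<\gamma\leq1/(10C)$.
There is a set $Z_\gamma$ of at most $n^{1-\gamma}$ vertices such that each $v\in V\setminus Z_\gamma$ has these properties.
\begin{enumerate}
\item The set $N_r(v)$ induces a tree.
\item For every abelian group $\Gamma$ and every $u\in\Gamma^V$ with $u(v)\neq0$, the supports of the vectors $A^iu$ with $0\le i\leq r_{C\gamma}$ together contain at least $n^{\gamma/2}$ vertices.
\item For every neighbor $y$ of $v$ in $K$, the sphere of radius $r-1$ around $y$ in $G-v$ has at least $n^{1/10-2C\gamma}$ vertices.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The exceptional set.}
A \emph{block} is a path on $\ell$ vertices.
We define $\ell$, a number $D\geq2$, and \emph{slow} blocks in two cases, using large constants $\lambda_0$ and $\ell_0$ with $\ell_0$ even.
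\begin{itemize}
\item If $\lambda>\lambda_0$, let $\ell=2$ and $D=\lambda/4$. A block is slow if one of its vertices has degree less than $D+1$. Set $\zeta=2\exp(-\lambda/16)$.
\item If $\lambda\leq\lambda_0$, let $\ell=\ell_0$ and $D=2$. A block is slow if it is thin. Set $\zeta=(\ell+1)^2\xi^{\ell/2}$.
\end{itemize}
For a block inside a longer path, being slow implies an event of probability at most $\zeta$ for its variables $\beta_x$.
This follows from Chernoff's bound in the first case, as $\beta_x$ then has mean at least $\lambda/2$, and from \eqref{eq:thin} in the second.
By \eqref{eq:subcritical}, we can choose first $\lambda_0$, then $\ell_0$, and then a constant $C_1$ so that in both cases
\[
\lambda^\ell\zeta\leq1/(2\lambda)\qquad\text{and}\qquad2\lambda^{\ell+1}\leq D^{C_1}.
\]
Put $C:=3\ell_0(C_1+2)$, $g:=\lceil\gamma\ln(n)/\ln(D)\rceil$ and $t:=r_{(C_1+2)\gamma}$.
Then $g\leq t$ and $3\ell t\leq r_{C\gamma}\leq r$.

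Divide the inner vertices of a path $x_0,\ldots,x_{t\ell+1}$ in $K$ into $t$ consecutive blocks.
By Lemma \ref{lem:degrees}, the expected number on $\mathcal G$ of such paths in which all but at most $g$ blocks are slow is at most
\[
n\lambda^{t\ell+1}2^t\zeta^{t-g}\leq n\lambda^{1-t}(2\lambda^{\ell+1})^g\leq n^{1-2\gamma+O(\delta)}.
\]
Let $Z_\gamma$ consist of the initial vertices of these paths and the vertices that violate (1).
Markov's inequality and Lemma \ref{lem:growth}(3) give $\#Z_\gamma\leq n^{1-\gamma}$ with high probability.

\emph{Proof of (2).}
Let $W_j:=\bigcup_{i\leq j}\supp(A^iu)$.
Call an edge of $K$ \emph{active at time $j$} if it meets $W_j$.
If $ab$ is active at time $j$, then some edge $bb'$ with $b'\neq a$ is active at time $j+1$.
Indeed, this is clear if $b\in W_{j+1}$.
Otherwise $(A^iu)(a)\neq0$ and $(A^{i+1}u)(b)=0$ for some $i\leq j$, so $A^iu$ is nonzero at a second neighbor of $b$.

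Fix a neighbor $y$ of $v$ in $K$.
We define a rooted tree of depth $t$ whose nodes are paths in $K$.
The root is the edge $vy$.
The children of a node at depth $k$ are its extensions by $\ell$ edges whose last edge is active at time $3\ell(k+1)$.
By (1), all non-backtracking walks considered here are paths.
We claim that a node at depth $k<t$ with fewer than $D$ children has a child whose last block is slow.

Let $j=3\ell k$, and denote the last edge of the node by $x_0x_1$.
Extend it to $x_0,x_1,\ldots,x_{\ell+1}$ using edges that are active at time $j+\ell$.
This gives a child with last block $x_1,\ldots,x_\ell$.
A \emph{side edge} is an edge of $K$ that meets this block and is not on the path.
Each side edge that is active at time $j+2\ell$ extends to a further child, and these children are distinct.

If $\lambda>\lambda_0$, then one of $x_1,x_2$ lies in $W_{j+\ell}$.
All its side edges are active, so its degree is less than $D+1$ and the block is slow.
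If $\lambda\leq\lambda_0$, then no side edge is active at time $j+2\ell$.
The branching vertices of the block and their neighbors off the path thus lie outside $W_{j+2\ell}$.
We may assume that there are at least two such branching vertices, and consider the path from the first to the last.
Its first edge is active at time $j+\ell$, so some $A^iu$ with $i\leq j+\ell$ is nonzero at its second vertex.
Lemma \ref{lem:thin}, applied to $A^iu$, shows that the block is thin.
This proves the claim.

Now descend from the root.
At a node with at least $D$ children, move to a child with the fewest leaves below it.
At any other node, move to a child given by the claim.
Since $v\notin Z_\gamma$, more than $g$ steps are of the first kind.
The tree therefore has at least $D^g\geq n^\gamma$ leaves.
Their last edges are distinct and active at time $3\ell t$.
Lemma \ref{lem:growth}(1) bounds all degrees by $n^{2\delta}$, so $\#W_{3\ell t}\geq n^{\gamma/2}$.

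\emph{Proof of (3).}
Repeat the construction with every edge of $K$ declared active.
The claim is then immediate, so there are again at least $n^\gamma$ leaves.
They end in distinct vertices at distance $t\ell$ from $y$ in $G-v$.
By Lemma \ref{lem:growth}(2), the sphere of radius $r-1$ has at least $\lambda^{r-1-t\ell}\geq n^{1/10-2C\gamma}$ vertices.
\end{proof}

\section{Large families of sets contain a unique shortest path}\label{sec:paths}
\begin{definition}
Let $v\in T\subseteq V$.
A \emph{witness} for $(T,v)$ is a vertex of $G$ at distance exactly $r$ from $T$ whose shortest path to $T$ is unique and ends at $v$.
We call $v$ an \emph{exit} of $T$ if there are at least $n^{0.09}$ witnesses.
\end{definition}

\subsection{Moving a vector to an exit}
With $C$ as in Proposition \ref{prop:spread}, set
\[
\gamma_2:=1/(200C),\qquad\gamma_1:=\gamma_2/(4C),\qquad\gamma_0:=\gamma_1/4.
\]

\begin{lemma}\label{lem:exit}
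With high probability, the following holds for every family of at least $n^{1-2\gamma_0}$ disjoint nonempty sets $S_i\subseteq V$ of size at most $n^\delta$.
There are a set $I$ of at least $n^{0.995}$ indices and disjoint sets $T_i\subseteq V$, $i\in I$, of size at most $n^{0.01}$ with this property.
For every nonzero vector $u$ over any field with $\supp(u)\subseteq S_i$ and $i\in I$, some $A^ku$ with $0\leq k\leq r$ is supported in $T_i$ and is nonzero at an exit of $T_i$.
\end{lemma}
\begin{proof}
Put $k_1:=r_{C\gamma_1}$.
Discard the at most $n^{1-\gamma_1}$ sets that meet $Z_{\gamma_1}$.
By Lemma \ref{lem:growth}(1), each set lies within distance $2k_1$ of at most $n^{2C\gamma_1+2\delta}$ sets.
We can hence greedily select at least $n^{1-2\gamma_0-2C\gamma_1-3\delta}\geq2n^{1-\gamma_2}$ of the remaining sets so that the neighborhoods $N_{k_1}(S_i)$ are disjoint.
Let $I$ index those whose neighborhood avoids $Z_{\gamma_2}$.
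Then $\#I\geq n^{1-\gamma_2}\geq n^{0.995}$.
With $\overline{S_i}$ from Lemma \ref{lem:closure}, define
\[
T_i:=\overline{S_i}\cap N_{k_1}(S_i)\cap V.
\]
These sets are disjoint, and $\#T_i\leq\#\overline{S_i}\leq5rn^\delta<n^{\gamma_1/2}\le n^{0.01}$.

Let $u$ be as in the statement.
By Proposition \ref{prop:spread}(2), there is a least $k<k_1$ for which $A^{k+1}u$ is nonzero at some vertex $y\notin\overline{S_i}$.
Then $A^ku$ is supported in $T_i$ and is nonzero at a neighbor $v$ of $y$.
We show that $v$ is an exit.
As $v\notin Z_{\gamma_2}$, there are at least $n^{0.09}$ vertices $x$ at distance $r-1$ from $y$ in $G-v$.
For each of them take a path $v,y,\ldots,x$ of length $r$.
This path does not return to $\overline{S_i}$, because $\overline{S_i}$ has no ears.

Consider any path of length at most $r$ from $x$ to $T_i$, and stop it at its first vertex in $\overline{S_i}$.
If its last edge were not $yv$, then the union of the two paths would contain an ear.
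So it ends at $v$, and it coincides with the first path because $N_r(v)$ induces a tree.
Thus $x$ is a witness for $(T_i,v)$.
\end{proof}

\subsection{Joining two exits}
\begin{proposition}\label{prop:unique}
With high probability, the following holds.
Let $I$ and $J$ be disjoint index sets of size at least $n^{0.99}$.
Let $T_i\subseteq V$, $i\in I\cup J$, be disjoint sets of size at most $n^{0.01}$ with exits $v_i$.
Then there are $i\in I$ and $j\in J$ such that
\begin{equation}\label{eq:product}
w^\T A^{2r+1}w'=w(v_i)\,w'(v_j)
\end{equation}
for all vectors $w,w'$ over any field that are supported in $T_i$ and $T_j$, respectively.
\end{proposition}
\begin{proof}
It suffices to find $i\in I$ and $j\in J$ such that $T_i$ and $T_j$ are joined by a unique shortest path, which has length $2r+1$ and ends $v_i,v_j$.

We first pass to a subfamily.
Keep each index independently with probability $n^{-0.11}$, and let $T$ be the union of the sets that are kept.
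By Lemma \ref{lem:growth}(1), any vertex lies within distance $r$ of at most $n^{0.1}\ln(n)^5$ sets.
Given that $i$ is kept, a witness for $(T_i,v_i)$ is therefore a witness for $(T,v_i)$ with probability $1-o(1)$.
By Markov's inequality and the concentration of the number of kept indices, there is an outcome in which $I$ and $J$ each contain at least $n^{0.88}/2$ kept indices that retain half of their witnesses.
Discarding further sets destroys no witnesses for the remaining ones.
We may thus assume that
\begin{equation}\label{eq:subfamily}
\#I=\#J=L:=\lceil n^{0.87}\rceil\quad\text{and each }(T,v_i)\text{ has at least }b:=\lceil n^{0.08}\rceil\text{ witnesses},
\end{equation}
where $T$ is now the union of these $2L$ sets.

Fix $2L$ disjoint sets $T_i$ of size at most $n^{0.01}$ and vertices $v_i\in T_i$ before sampling $G$.
There are $\exp(O(Ln^{0.01}\ln(n)))$ choices.
Reveal all pairs of vertices that meet $N_{r-1}(T)$ by breadth-first search.
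This determines the witnesses and reveals no pair of them.
If \eqref{eq:subfamily} holds, let $U_i$ consist of the first $b$ witnesses for $(T,v_i)$.
The sets $U_i$ are disjoint.
Next reveal all remaining pairs, except those between $\bigcup_{i\in I}U_i$ and $\bigcup_{j\in J}U_j$.

Call $(i,j)\in I\times J$ \emph{far} if the edges revealed so far contain no path of length at most $2r+1$ from $T_i$ to $T_j$.
The numbers of edges between $U_i$ and $U_j$ are conditionally independent, and each equals one with probability $b^2p(1-p)^{b^2-1}\geq b^2p/2$.
The probability that there are at least $L^2/2$ far pairs, none of which has exactly one such edge, is therefore at most
\[
\exp(-L^2b^2p/4)\leq\exp(-Ln^{0.03}/4).
\]
By a union bound, with high probability this happens for no choice of the sets.
On the other hand, Lemma \ref{lem:growth}(1) gives $\#N_{2r+1}(T_i)\leq n^{0.21+2\delta}\leq L/2$, so there are always at least $L^2/2$ far pairs.

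Hence every family satisfying \eqref{eq:subfamily} has a far pair $(i,j)$ with exactly one edge between $U_i$ and $U_j$.
A path of length at most $2r+1$ from $T_i$ to $T_j$ must use one of the edges revealed last.
Both ends of that edge are at distance $r$ from $T$.
The path thus consists of this edge and the unique shortest paths from its ends to $T$, which shows that these ends lie in $U_i$ and $U_j$.
There is exactly one such path, and it joins $v_i$ to $v_j$.
\end{proof}

\section{Sparse similarities are local --- Proofs of Theorems \ref{thm:local} and \ref{thm:main}}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose $\delta\le\gamma_0/3$ small enough for Lemma \ref{lem:exit}, for Proposition \ref{prop:unique}, and for Proposition \ref{prop:invariant} with $\gamma=\gamma_0$.
Put $c:=\delta/6$.
For those $n$ with $\lambda>n^\delta$, Proposition \ref{prop:dense} gives the result with $Y=\emptyset$.
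For the other $n$, take $Y$ from Proposition \ref{prop:invariant}.
We may assume that the conclusions of these three results hold and that $\#Y\leq n^{1-\gamma_0}$.
The rest of the argument is deterministic.

Let $Q$ be as in the statement, let $B:=Q^\T AQ$, and let $\mathbb L$ be the field generated by the entries of $Q$.
The columns $q_i$ of $Q$ satisfy
\begin{equation}\label{eq:integral}
q_i^\T A^kq_j=(B^k)_{ij}\in\bbZ\qquad\text{for all }i,j\text{ and }k\geq0.
\end{equation}
For an additive subgroup $R\subseteq\mathbb L$, let $X_R$ be the set of rows with an entry outside $R$.
Since $AQ=QB$ and $B$ is integral, the columns of $Q$ generate an $A$-invariant subgroup of $(\mathbb L/R)^V$.
Its support is $X_R$.
If $X=X_\bbZ$ has at most $n^{1-\gamma_0}$ elements, then we are done by Proposition \ref{prop:invariant}.

Suppose otherwise.
Then some row $v\notin Y$ has an entry $\alpha$ with $0<|\alpha|<1$.
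We choose a subgroup $R$ with $v\in X_R$ in one of two ways.
\begin{enumerate}
\item[(a)] Suppose that $\alpha$ is not an algebraic integer. The integral closure of $\bbZ$ in $\mathbb L$ is the intersection of the valuation rings of $\mathbb L$ \cite[Corollary 5.22]{am}. Let $R$ be a valuation ring with $\alpha\notin R$.
\item[(b)] Suppose that $\alpha$ is an algebraic integer. Its norm is a nonzero integer, so some embedding $\sigma:\mathbb L\to\mathbb C$ has $|\sigma(\alpha)|>1$. The squares in row $v$ of $\sigma(Q)$ sum to one, so this row is not real. Let $R:=\sigma^{-1}(\bbR)$.
\end{enumerate}
In either case $X_R\not\subseteq Y$, so $\#X_R>n^{1-\gamma_0}$ by Proposition \ref{prop:invariant}.
As $Q$ is $n^\delta$-sparse, at least $n^{1-\gamma_0-\delta}$ columns have an entry outside $R$, and the support of a column meets the supports of at most $n^{2\delta}$ columns.
We can therefore select at least $n^{1-2\gamma_0}$ columns $q_i$ that have an entry outside $R$ and have disjoint supports $S_i$.
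Let $I$ and $T_i$ be given by Lemma \ref{lem:exit}.
We derive a contradiction in both cases.

\emph{Case (a).}
Let $\mathfrak m$ be the maximal ideal of $R$, and let $\alpha_i$ be an entry of $q_i$ of least valuation.
Then $1/\alpha_i\in\mathfrak m$, and $q_i/\alpha_i$ reduces to a nonzero vector $u_i$ over the field $R/\mathfrak m$.
Dividing \eqref{eq:integral} by $\alpha_i\alpha_j$ gives
\[
u_i^\T A^ku_j=0\qquad\text{for all }i,j\in I\text{ and }k\geq0.
\]
By Lemma \ref{lem:exit}, some $w_i=A^{k_i}u_i$ is supported in $T_i$ and is nonzero at an exit $v_i$.
Split $I$ into two halves and apply Proposition \ref{prop:unique}.
This gives $i,j$ with $0=w_i^\T A^{2r+1}w_j=w_i(v_i)w_j(v_j)\neq0$, which is absurd.

\emph{Case (b).}
Let $u_i^+$ and $u_i^-$ be the real and imaginary parts of $\sigma(q_i)$.
Both are supported in $S_i$.
We have $u_i^-\neq0$ by the choice of the columns, and $u_i^+\neq0$ because $\|u_i^+\|^2-\|u_i^-\|^2=1$.
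Applying $\sigma$ to \eqref{eq:integral} and taking imaginary parts gives
\begin{equation}\label{eq:imaginary}
(u_i^+)^\T A^ku_j^-+(u_i^-)^\T A^ku_j^+=0\qquad\text{for all }i,j\in I\text{ and }k\geq0.
\end{equation}
By Lemma \ref{lem:exit}, there are $k_i^\pm\leq r$ such that $w_i^\pm:=A^{k_i^\pm}u_i^\pm$ is supported in $T_i$ and is nonzero at an exit $v_i^\pm$.
Choose $v_i^+=v_i^-$ if there is an exit where both vectors are nonzero.
The entrywise product of $w_i^+$ and $w_i^-$ then takes the same value $\tau_i$ at $v_i^+$ and at $v_i^-$, this value being zero if there is no such exit.

By the pigeonhole principle, we can find two disjoint sets $I',J'\subseteq I$ of size at least $n^{0.99}$ such that the pair $(k_i^+,k_i^-)$ is constant on $I'\cup J'$ and the $\tau_i$ are there all nonnegative or all nonpositive.
Apply Proposition \ref{prop:unique} with the exits $v_i^+$ for $i\in I'$ and $v_j^-$ for $j\in J'$.
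For the resulting pair $(i,j)$, equation \eqref{eq:imaginary} with $k=2r+1+k_i^++k_i^-$ and equation \eqref{eq:product} yield
\[
w_i^+(v_i^+)\,w_j^-(v_j^-)+w_i^-(v_i^+)\,w_j^+(v_j^-)=0.
\]
Multiplying by the first term gives $\bigl(w_i^+(v_i^+)w_j^-(v_j^-)\bigr)^2+\tau_i\tau_j=0$.
The square is positive and $\tau_i\tau_j\geq0$, so this is again a contradiction.
\end{proof}

It remains to see that a switching along cycles does not change the isomorphism type.

\begin{lemma}[Van de Berg and Van Werde {\cite[Lemma 3.10]{source}}]\label{lem:cycles}
Let $K$ be a connected graph with adjacency matrix $A$, and let $Q$ be an orthogonal matrix such that $Q^\T AQ$ is the adjacency matrix of a graph $H$.
Let $X$ be the set of non-integral rows of $Q$.
If $K_X$ is a disjoint union of cycles, then $H\cong K$.
\end{lemma}
\begin{proof}
Let $z$ be the positive Perron vector of $A$.
Then $Q^\T z$ spans the top eigenspace of $H$, so after possibly negating $Q$ it is nonnegative.
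The nonzero entry in each integral row is then $+1$.
After relabeling $H$ we have $Q=Q_0\oplus I$ with $Q_0$ indexed by $X$.
In particular, $H$ and $K$ agree outside $X$.

If the induced subgraph $K[X]$ contains a cycle, then $K$ is that cycle by connectivity, and cycles are determined by their spectrum.
Otherwise $K[X]$ is a union of paths.
Let $\partial X$ be the set of vertices outside $X$ with a neighbor in $X$.
This set is the same in $K$ and $H$, and $H_X$ is cospectral to $K_X$.
Hence $H_X$ has average degree and spectral radius two, so it is $2$-regular.
The graph $H[X]$ is cospectral to $K[X]$, so it has spectral radius less than two and contains no cycle.
In both graphs, $X$ therefore consists of paths that are attached to $\partial X$ at their two ends.

Let $A_X$ and $U$ be the $X\times X$ and $X\times\partial X$ submatrices of $A$.
The matrix $M(x):=U^\T(xI-A_X)^{-1}U$ is the same for $K$ and $H$.
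Let $\phi_m$ be the characteristic polynomial of the path on $m$ vertices.
For $y\neq y'$, the entry $M_{yy'}$ is a sum with one term $1/\phi_m$ for each $m$-vertex path attached to $y$ and $y'$.
The functions $1/\phi_m$ are linearly independent, so $M_{yy'}$ determines the lengths of these paths.
If all off-diagonal entries in row $y$ vanish, then $y$ is attached to both ends of a single path.
Its order $m$ is determined by the largest pole $2\cos(\pi/(m+1))$ of $M_{yy}$.
The paths of $K[X]$ and $H[X]$ can thus be matched so as to preserve lengths and attachments.
Together with the identity outside $X$, this gives an isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c$ from Theorem \ref{thm:local}.
With probability tending to one, $K_X$ is a disjoint union of cycles for every matrix $Q$ in the statement.
The $2$-core of a connected graph is connected, so Lemma \ref{lem:cycles} applies.
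\end{proof}

\end{document}
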